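# A short proof of asymptotic normality for nonparametric estimators of extreme conditional value-at-risk and expected shortfall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martins-Filho, Yao and Torero (2018) state that their bias-corrected estimators of extreme conditional value-at-risk and expected shortfall are asymptotically normal. We give a short proof of a corrected form of this theorem. It uses an average bound on the first stage error, a counting inequality and the scale invariance of the Pareto law. A correction is unavoidable: we show by counterexample that the stated variances are wrong, and that without a restriction on the covariates the normalized error need not be bounded in probability. Our theorem uses the residuals whose covariates lie in a compact set and adds explicit regularity conditions. It keeps the original mixing rate, moment condition and rate of convergence, in every dimension.

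**Keywords and phrases.** conditional value-at-risk, conditional expected shortfall, generalized Pareto distribution, residual tail empirical process, strong mixing.

**JEL classifications.** C14, C22, G10.

**AMS-MS classifications.** Primary: 62G32, 62G08, 62G20.

## 1 Introduction

The risk of a financial position is often summarized by a high conditional quantile of its loss, the conditional value-at-risk (CVaR), and by the mean loss beyond that quantile, the conditional expected shortfall (CES). Suppose that the loss $Y_t$ and the covariates $\mathbf X_t\in\mathbb R^d$ satisfy
$$Y_t=m(\mathbf X_t)+h^{1/2}(\mathbf X_t)\varepsilon_t,$$
where the innovations are independent and identically distributed (IID) with mean 0, variance 1, distribution $F$ and quantile function $q$. At level $a$ the two measures are
$$a\text{-CVaR}(\mathbf x)=m(\mathbf x)+h^{1/2}(\mathbf x)q(a),\qquad a\text{-CES}(\mathbf x)=m(\mathbf x)+h^{1/2}(\mathbf x)E(\varepsilon_t\mid\varepsilon_t>q(a)).$$

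McNeil and Frey (2000) proposed fitting a generalized Pareto distribution (GPD) to the largest residuals of a parametric model. Martins-Filho, Yao and Torero (2018), henceforth MYT, estimate $m$ and $h$ nonparametrically and add a bias correction inspired by Peng (1998). Their main result, Theorem 5, asserts asymptotic normality as $a\to1$. It rests on four earlier theorems, nine supplementary lemmas and the likelihood theory of Smith (1987).

For observed IID data, Drees et al. (2004) derive the GPD likelihood theory from a Gaussian approximation of the tail quantile process. Their Remark 2.3 explains that a random threshold contributes an independent error, and our Lemma 3 is a version of that observation for residuals. Comparing the tail of the residuals with that of the innovations is also an established idea; see Resnick and Stărică (1997), Chan et al. (2007) and Hoga (2019) for parametric models.

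The closest general method is that of Girard et al. (2021), which Chaouch and Bouchentouf (2026) apply to local linear residuals and the Hill estimator. With $N$ exceedances, it requires $\max_t|\hat\varepsilon_t-\varepsilon_t|/(1+|\varepsilon_t|)=o_p(N^{-1/2})$. The assumptions of MYT do not supply this rate. For example, with $d=1$, a second order kernel and extreme value index $\gamma$, the largest innovation alone contributes a term of order $n^{2\gamma-4/5}$ to the variance estimator. This exceeds $N^{-1/2}$ when $1/5<\gamma<1/4$ and $N$ is close to $n^{4/5}$.

Our argument has three steps: a) we bound the first stage error on small cubes, in mean square; b) we count, cube by cube, the innovations that this error can move across a given level; and c) we integrate by parts to obtain one expansion that covers all the second stage statistics. No lemma of MYT, no limit theorem for GPD estimators and no Gaussian approximation is used.

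What we prove differs from the printed theorem, which is false. (We refer throughout to the arXiv text of MYT and have not consulted its online supplement.) There are three differences.

1. One coefficient in each variance formula is corrected. Theorem 2 a) shows that this is necessary.
2. MYT bound the covariate density from below only on a compact set $\mathcal G$, but use all residuals. We use those with $\mathbf X_t\in\mathcal G$, much as Ahmad et al. (2020) discard boundary residuals. Theorem 2 b) shows that some restriction is necessary, and Lemma 4 gives cases where nothing is discarded.
3. We add the regularity conditions in Assumption A6. We do not prove that these are necessary.

Section 2 defines the estimators, Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Estimation of $a$-CVaR and $a$-CES

Fix a compact set $\mathcal G$ containing $\mathbf x$, with $\pi=P(\mathbf X_t\in\mathcal G)>0$, and a compact neighborhood $\mathcal G'$ of $\mathcal G$. Let $\hat m$ be the local linear regression of $Y_t$ on $\mathbf X_t$, $t\le n$, with kernel $K$ and bandwidth $h_{1n}$. Following Fan and Yao (1998), let $\hat h$ be the local linear regression of $(Y_t-\hat m(\mathbf X_t))^2 1\{\mathbf X_t\in\mathcal G'\}$, with bandwidth $h_{2n}$. Since $K$ may change sign, both are defined by their normal equations. Put $\hat\varepsilon_t=(Y_t-\hat m(\mathbf X_t))/\hat h^{1/2}(\mathbf X_t)$ if $\hat h(\mathbf X_t)>0$, and $\hat\varepsilon_t=0$ otherwise. We retain the $n_{\mathcal G}$ residuals with $\mathbf X_t\in\mathcal G$.

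The second stage requires two restrictions on $\bar F=1-F$.

**Assumption FR1:** $F$ has a positive density $f$ with $xf(x)/\bar F(x)\to-1/k_0$ as $x\to\infty$, for some $k_0<0$, and $E|\varepsilon_t|^{4+\epsilon}<\infty$ for some $\epsilon>0$. We write $\gamma=-k_0$.

**Assumption FR2:** For $t>1$, the function $L(x)=x^{1/\gamma}\bar F(x)$ satisfies $L(tx)/L(x)=1+\kappa(t)\phi(x)+o(\phi(x))$. Here $\kappa(t)=(t^\rho-1)/\rho$, and $\phi>0$ is regularly varying with index $\rho<0$.

The threshold $\tilde q$ is the largest solution of $\tilde F(\tilde q)=1-N/n_{\mathcal G}$, where
$$\tilde F(z)=\frac1{n_{\mathcal G}h_{3n}}\sum_{t:\,\mathbf X_t\in\mathcal G}\int_{-\infty}^zK_3\Big(\frac{\hat\varepsilon_t-y}{h_{3n}}\Big)dy .$$
Let $N_s$ be the number of retained residuals above $\tilde q$. For a function $g(w)$, let $\hat\Pi g$ be the average of $g(\log(\hat\varepsilon_t/\tilde q))$ over these residuals. We fit the GPD density $\sigma^{-1}(1-kz/\sigma)^{1/k-1}$ to their excesses over $\tilde q$. As in MYT, $(\tilde\sigma,\tilde k)$ is the local maximizer of the likelihood with $(\sigma/(\gamma\tilde q),k)$ near $(1,k_0)$. Its existence is part of our proof.

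For the bias correction, let $\hat\rho$ be any consistent estimator of $\rho$, and put
$$H^{-1}(k)=(1-k)\begin{pmatrix}2&1\\1&1-k\end{pmatrix},\quad \beta(k,\rho)=\frac1{1-k^{-1}-\rho}\begin{pmatrix}1\\-(1+k\rho)^{-1}\end{pmatrix},\quad D(k,\rho)=\frac{2k^4\rho}{(1+k\rho)^2}.$$
Arguments are omitted when they equal $(k_0,\rho)$. Define
$$\hat\phi=\frac{\hat\Pi w^2-2(\hat\Pi w)^2}{D(\tilde k,\hat\rho)},\qquad \begin{pmatrix}\tilde\sigma^{(b)}/\tilde\sigma-1\\ \tilde k^{(b)}-\tilde k\end{pmatrix}=-\hat\phi\,H^{-1}(\tilde k)\beta(\tilde k,\hat\rho).$$
With $\hat p=n_{\mathcal G}(1-a)/N$, let
$$\Psi(\sigma,k,z)=\tilde q+\frac\sigma k\Big(1-\Big(\frac{\hat p}{1+z}\Big)^k\Big),\qquad \hat{\mathcal Z}=\Psi(\tilde\sigma,\tilde k,0)/\tilde q .$$
The estimators of $q(a)$ and $E(\varepsilon_t\mid\varepsilon_t>q(a))$ are
$$\hat q^{(b)}=\Psi\Big(\tilde\sigma^{(b)},\tilde k^{(b)},\hat\phi\,\frac{\hat{\mathcal Z}^{\hat\rho}-1}{\hat\rho}\Big),\qquad \hat E=\hat q^{(b)}\Big(\frac1{1+\tilde k^{(b)}}+\frac{\hat\phi\,\hat{\mathcal Z}^{\hat\rho}}{(1+\tilde k^{-1}+\hat\rho)(1+\tilde k^{-1})}\Big).\tag{1}$$
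The final estimators are $\hat m(\mathbf x)+\hat h^{1/2}(\mathbf x)\hat q^{(b)}$ and $\hat m(\mathbf x)+\hat h^{1/2}(\mathbf x)\hat E$. When no observation is discarded, they are those of Theorem 5 in MYT.

## 3 Asymptotic characterization of the estimators

### 3.1 Assumptions and three lemmas

We write $C$ for a generic constant, $a_N=1-N/n$, and "w.p.a.1" for "with probability approaching 1".

**Assumption A1:** 1) $K(\mathbf v)=\prod_i\mathcal K(v_i)$, where $\mathcal K$ is continuously differentiable and $|\mathcal K(v)|+|\mathcal K'(v)|\le C(1+|v|)^{-3}$; 2) $\int\mathcal K=1$, the moments of $\mathcal K$ of orders $1,\dots,s-1$ vanish, and $\mu_s=\int v^s\mathcal K$ converges absolutely; 3) $\int K_3=1$, the moments of $K_3$ of orders $1,\dots,m_1$ vanish, and $\int(1+|v|^{m_1+1})|K_3|<\infty$, where $m_1\ge2$.

**Assumption A2:** 1) $\{\mathbf X_t\}$ is strictly stationary with strong mixing coefficients $\alpha(l)\le Cl^{-B}$, $B>2$; 2) its density $f_{\mathbf X}$ has bounded derivatives of orders $0,\dots,s$; 3) $f_{\mathbf X}>0$ on $\mathcal G'$.

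**Assumption A3:** $m$ has bounded derivatives of orders $1,\dots,s$, and $h>0$ has bounded derivatives of orders $0,\dots,s$.

**Assumption A5:** $s\ge2d$, $h_{1n},h_{2n}\propto n^{-1/(2s+d)}$, $h_{3n}\propto n^{-s/(4s+2d)+\delta}$ and $N\propto n^{2s/(2s+d)-\delta}$, with $\delta>0$. In addition, $\sqrt N\phi(q(a_N))=O(1)$.

These are the conditions of MYT that we need, with their numbering and with their derivative bounds read as including order $s$. We add the following.

**Assumption A6:**

1. $\varepsilon_t$ is independent of $(\mathbf X_j,\varepsilon_{j-1})_{j\le t}$.
2. For all large $l$, $(\mathbf X_1,\mathbf X_{1+l})$ has a density bounded uniformly in $l$.
3. $\mu_s\,\partial_i^{s-2}f_{\mathbf X}\neq0$ on $\mathcal G'$ for $i=1,\dots,d$.
4. $\delta<s/(2s+d)$ and $n(h_{3n}/q(a_N))^{m_1+1}=O(\sqrt N)$.

**Remarks on A6:** Part 1 is the usual meaning of an innovation process. Part 2 replaces Assumption A4 of MYT, which asks for continuity of several joint densities. For $s=2$ and a nonnegative kernel, part 3 is just A2 3). For $s>2$ the slope block of the local linear design matrix tends to zero, and part 3 makes its leading term invertible. Part 4 holds for all sufficiently small $\delta$, because $nh_{3n}^3/\sqrt N\le Cn^{7\delta/2}$ when $s\ge2d$, while $q(a_N)\asymp(n/N)^\gamma$.

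All these assumptions, including FR1 and FR2, are in force in Lemmas 1–3. Put $\ell=n^{-1/(2s+d)}$ and $r=\ell^s=(n\ell^d)^{-1/2}$. Partition $\mathbb R^d$ into a grid of cubes of side $\ell$, and let $Q$ range over the $J=O(\ell^{-d})$ cubes that meet $\mathcal G'$. Since $J\le Cr^{-1/2}$ and $\sqrt N\asymp r^{-1}n^{-\delta/2}$,
$$Jr^2\to0,\qquad r=o(N^{-1/2}),\qquad J\log^3n=o(\sqrt N).\tag{2}$$
Let $n_Q=\#\{t\le n:\mathbf X_t\in Q\}$. Let $e_Q$ be the supremum of $|\hat m-m|+|\hat h-h|$ over $Q\cap\mathcal G$, or zero if this set is empty.

**Lemma 1.** *We have $\max_Qe_Q=o_p(1)$ and $n^{-1}\sum_Qn_Qe_Q=O_p(r)$. At the fixed point $\mathbf x$, both $\hat m-m$ and $\hat h-h$ are $O_p(r)$.*

Let $\varepsilon_1^*,\varepsilon_2^*,\dots$ be the innovations at the successive times when $\mathbf X_t\in\mathcal G$. They are IID with law $F$, since by A6 1) each innovation is independent of the past and of the decision to retain it (Doob's optional skipping). Put $n'=\lfloor\pi n\rfloor$, $u=q(1-N/n')$ and $\phi_n=\phi(u)$. By regular variation, $u\asymp q(a_N)$ and $\phi_n=O(N^{-1/2})$. Define
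$$\hat S(y)=\frac1N\#\{t\le n:\mathbf X_t\in\mathcal G,\ \hat\varepsilon_t>uy\},\qquad S(y)=\frac1N\#\{i\le n':\varepsilon_i^*>uy\},$$
$$\tau(y)=ES(y)=\frac{\bar F(uy)}{\bar F(u)},\qquad R=S-\tau,\qquad\Delta(y)=\hat S(y)-y^{-1/\gamma}.$$
We measure such functions by
$$\|G\|=\sup_{y\ge1/2}|G(y)|+\int_{-\log2}^\infty(1+w)|G(e^w)|\,dw .$$

**Lemma 2.** *a) $\|\Delta-R-\phi_ny^{-1/\gamma}\kappa(y)\|=o_p(N^{-1/2})$.*

*b) $\|\Delta\|=O_p(N^{-1/2})$, and $\sup_{|y-1|\le\epsilon_n}|\Delta(y)-R(1)|=o_p(N^{-1/2})$ whenever $\epsilon_n\to0$.*

Let $\Pi g=\gamma^{-1}\int_0^\infty g(w)e^{-w/\gamma}dw$, and define the linear functionals
$$\mathbb G_ng=g(0)R(1)+\int_0^\infty g'(w)R(e^w)\,dw,\qquad \Lambda g=\int_0^\infty g'(w)e^{-w/\gamma}\kappa(e^w)\,dw .$$
The symbol $\doteq$ denotes equality up to $o_p(N^{-1/2})$.

**Lemma 3.** *Let $g$ have a bounded second derivative on $[0,\infty)$. Then:*

*a) $\tilde q$ exists w.p.a.1, and $\log(\tilde q/u)\doteq\gamma R(1)=\mathbb G_n\gamma$;*

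*b) $\sqrt N\,\mathbb G_ng\xrightarrow{d}\mathcal N(0,\Pi g^2)$;*

*c) if $\Pi g=0$, then $\hat\Pi g\doteq\mathbb G_ng+\phi_n\Lambda g$.*

### 3.2 Asymptotic normality of the estimators of $a$-CVaR($\mathbf x$) and $a$-CES($\mathbf x$)

We apply Lemma 3 to the GPD score $\xi=(\xi_1,\xi_2)^T$ and to one quadratic:
$$\xi_1(w)=\frac{1-(1+\gamma)e^{-w}}\gamma,\qquad \xi_2(w)=\frac{\xi_1(w)}\gamma-\frac{w-\gamma}{\gamma^2},\qquad\zeta(w)=w^2-4\gamma w+2\gamma^2 .$$
All three have mean zero under $\Pi$. For $\mathcal Z>1$ and $j=1,2$, let
$$c_1=\begin{pmatrix}1-\mathcal Z^{-1}\\(\log\mathcal Z+\mathcal Z^{-1}-1)/k_0\end{pmatrix},\qquad c_2=c_1-\begin{pmatrix}0\\(1+k_0)^{-1}\end{pmatrix},$$
$$\lambda_1=\gamma\kappa(\mathcal Z),\qquad\lambda_2=\lambda_1+\frac{k_0\mathcal Z^\rho}{1+k_0^{-1}+\rho},$$
$$\omega_j=\frac{\lambda_j-c_j^TH^{-1}\beta}{D},\qquad\psi_j=c_j^TH^{-1}\xi+\omega_j\zeta .$$

**Theorem 1.** *Assume FR1, FR2, A1–A3, A5 and A6. Suppose that $\pi n(1-a)/N\to p\in(0,1)$, and put $\mathcal Z=p^{k_0}$. Then the estimators exist w.p.a.1, and*

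$$\text{a)}\quad\sqrt N\Big(\frac{\hat m(\mathbf x)+\hat h^{1/2}(\mathbf x)\hat q^{(b)}}{a\text{-CVaR}(\mathbf x)}-1\Big)\xrightarrow{d}\mathcal N(0,\Sigma_1),$$

$$\text{b)}\quad\sqrt N\Big(\frac{\hat m(\mathbf x)+\hat h^{1/2}(\mathbf x)\hat E}{a\text{-CES}(\mathbf x)}-1\Big)\xrightarrow{d}\mathcal N(0,\Sigma_2),$$

*where*
$$\Sigma_j=\gamma^2+\Pi\psi_j^2=\gamma^2+c_j^TH^{-1}c_j+4\gamma^4\omega_j^2-\frac{4\gamma^2(1+2\gamma)}{1+\gamma}\,\omega_j(c_{j1}+c_{j2}).$$

### 3.3 Comparison with the original statement

The matrix $V^{(b)}$ of MYT is the Gram matrix under $\Pi$ of the functions $(\xi_1,\xi_2,\gamma,w^2-2\gamma^2,w-\gamma)$. The variances in their Theorem 5 are its quadratic forms at vectors which, in our notation, are
$$(c_j^TH^{-1},\ \chi_j,\ \omega_j,\ 4k_0\omega_j),\qquad\chi_j=1+k_0^{-1}c_j^TH^{-1}(1,0)^T-2(1+2k_0)\omega_j .$$
Their variances therefore equal
$$\Sigma_j+\gamma^2(\chi_j^2-1).\tag{3}$$
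Theorem 1 says that $\chi_j$, the coefficient of the threshold error, should be 1. The expansions in MYT of the shape estimator and the logarithmic moments contain threshold terms, which Lemma 3 c) shows to be absent.

To show that the discrepancy is not caused by discarding observations, we use a variant of Lemma 1 that allows $\pi=1$. It is not needed for Theorem 1.

**Lemma 4.** *Let $d=1$ and $s=2$, and let $\mathcal K$ be positive on $(-1,1)$ and zero elsewhere. Let $\mathcal G=\mathcal G'$ be a finite union of disjoint compact intervals, with $\mathbf x$ in its interior. Suppose that $f_{\mathbf X}$ vanishes off $\mathcal G$ in a neighborhood of $\mathcal G$, and that $f_{\mathbf X}\asymp\operatorname{dist}(\cdot,\partial\mathcal G)^\nu$ on $\mathcal G$. Here either $\nu=0$, or $\nu=3$ and $\{\mathbf X_t\}$ is IID. Then Lemmas 1–3 and Theorem 1 hold without A2 2), A2 3) and A6 3).*

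**Theorem 2.** *Consider the estimators of MYT, which use all residuals. Each of the following occurs in some IID model satisfying the assumptions of their Theorem 5.*

*a) Both normalized errors are asymptotically normal, with variances different from the stated ones.*

*b) The normalized error of the CVaR estimator is not bounded in probability.*

## 4 Summary and conclusion

Asymptotic normality of the two-stage estimators follows from one approximation of the residual tail function. That approximation needs the first stage error to be $o_p(N^{-1/2})$ only on average over small cubes, which is why four moments suffice. Scale invariance then separates the threshold from the other statistics and gives the correct variances. We leave open which conditions on unbounded covariates would allow all residuals to be used.

## Appendix - Proofs

We use two facts on regular variation with index $\rho<0$. First, if $(U(tx)-U(x))/\phi(x)\to\kappa(t)$, then $U(\infty)$ is finite and $U(x)-U(\infty)\sim\phi(x)/\rho$ (de Haan and Ferreira (2006), Theorem B.2.2). Second, $\phi(xy)/\phi(x)\to y^\rho$ uniformly in $y\ge1/2$ (Bingham et al. (1987), Theorem 1.5.2). Taking $U=\log L$ gives, as $x\to\infty$,
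$$\bar F(x)\asymp x^{-1/\gamma},\qquad\frac{\bar F(xy)}{\bar F(x)}=y^{-1/\gamma}\{1+\phi(x)(\kappa(y)+o(1))\}\quad\text{uniformly in }y\ge1/2.\tag{4}$$

We also use a special case of the Fuk–Nagaev inequality of Rio (2000, Theorem 6.2). Let $Z_t$ be centered and uniformly bounded, with $\alpha(l)\le Cl^{-2}$ and $\sum_{t,t'\le n}|\operatorname{Cov}(Z_t,Z_{t'})|\le V^2$. Then, for $y>0$,
$$P\Big(\Big|\sum_{t\le n}Z_t\Big|>y\Big)\le C\{(V/y)^{d+3}+ny^{-3}\}.\tag{5}$$

**Lemma 1.** *Proof.* In this proof $\mathbf x$ is variable. Let $b$ be $h_{1n}$ or $h_{2n}$, and put $\mathbf U_t=(\mathbf X_t-\mathbf x)/b$ and $\Omega(\mathbf v)=\prod_i(1+|v_i|)^{-1}$.

*Step 1: kernel sums on a cube.* Suppose $Z_t$ is a fixed function of $\mathbf X_t$ with $|Z_t|\le C\Omega(\mathbf U_t)$. Then $EZ_t^2\le C\ell^d$. Put $\nu=2(1-1/B)>1$, so that $\Omega\in L^\nu$. At large lags $l$, Hölder's inequality and A6 2) bound the covariances by $C\ell^{2d/\nu}$, and mixing bounds them by $Cl^{-B}$. Hence
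$$\sum_{t,t'\le n}|\operatorname{Cov}(Z_t,Z_{t'})|\le Cn\Big(\ell^d+\sum_{l\ge1}\min(\ell^{2d/\nu},l^{-B})\Big)\le Cn\ell^d.\tag{6}$$

A *kernel sum* is a function $A(\mathbf x)=(nb^d)^{-1}\sum_tK(\mathbf U_t)\mathbf U_t^{\mathbf j}g(\mathbf X_t)\iota_t$, with multi-index $\mathbf j$, of one of two types:

- $\iota_t=1$, and either $|\mathbf j|\le2$ with $g=1$, or $|\mathbf j|\le1$ with $g$ of at most linear growth;
- $\iota_t=\varepsilon_t$ or $\iota_t=\varepsilon_t^2-1$, with $|\mathbf j|\le1$ and $g$ bounded.

Put $A^\circ=A-EA$. For $I\subset\{1,\dots,d\}$, let $\mathcal D_I=\prod_{i\in I}(\ell\,\partial/\partial x_i)$. By A1, for bounded $\mathbf x$,
$$|\mathcal D_I\{K(\mathbf U_t)\mathbf U_t^{\mathbf j}g(\mathbf X_t)\}|\le C\Omega(\mathbf U_t).$$
Thus $E(\mathcal D_IA^\circ(\mathbf x))^2\le Cr^2$. For the first type this follows from (6). For the second, the summands are martingale differences by A6 1).

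On an interval of length $\ell$ we have the elementary Sobolev bound $\sup|G|\le\ell^{-1}\int|G|+\int|G'|$. Applying it in each coordinate gives
$$\sup_Q|A^\circ|\le\sum_I\ell^{-d}\int_Q|\mathcal D_IA^\circ|,\qquad\text{so that}\qquad E\sup_Q|A^\circ|^2\le Cr^2.\tag{7}$$
Next, $L_Q=(n\ell^d)^{-1}\sum_t1\{\mathbf X_t\in Q\}(1+|\varepsilon_t|)$ has bounded mean. Its variance is at most $Cr^2$, by centering $|\varepsilon_t|$ and using the same two arguments. Since $Jr^2\to0$, we get $\max_QL_Q=O_p(1)$.

*Step 2: the design matrix.* Let $G$ grow at most linearly and have bounded derivatives up to order $s$ on a ball of fixed radius about $\mathbf x$. For $1\le j\le s$ and all $\mathbf v$, $G(\mathbf x+\mathbf v)$ differs from its Taylor polynomial of degree $j-1$ by $O(|\mathbf v|^j)$. By A1,
$$\int K(\mathbf v)G(\mathbf x+b\mathbf v)d\mathbf v=G(\mathbf x)+O(r),\qquad\int\mathbf vK(\mathbf v)G(\mathbf x+b\mathbf v)d\mathbf v=O(r/\ell).\tag{8}$$
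Let $(M_0,M_1,M_2)=(nb^d)^{-1}\sum_tK(\mathbf U_t)(1,\mathbf U_t,\mathbf U_t\mathbf U_t^T)$. Uniformly on $\mathcal G'$,
$$EM_0=f_{\mathbf X}+O(r),\qquad EM_1=O(\ell^{s-1}),\qquad EM_2=b^{s-2}\Big\{\frac{\mu_s}{(s-2)!}\operatorname{diag}(\partial_i^{s-2}f_{\mathbf X})+o(1)\Big\}.$$
The first two relations are (8). For the third, expand $f_{\mathbf X}$ to degree $s-2$, with remainder $O(|\mathbf v|^{s-2}\min(1,|\mathbf v|))$, and use dominated convergence.

Let $A$ be an entry of $M_0$, $M_1$ or $M_2$. Apply (5) with $V=C\ell^{-s}$ and $y=znb^d\ell^{s-1}\asymp z\ell^{-s-1}$. Since $s\ge2d$, for $z\ge1$,
$$P(|\mathcal D_IA^\circ(\mathbf x)|>z\ell^{s-1})\le Cz^{-3}(\ell^{d+3}+\ell^{s-d+3})\le Cz^{-3}\ell^{d+3}.$$
Hence $E(\ell^{1-s}|\mathcal D_IA^\circ|-1)_+\le C\ell^{d+3}$. Inserting this in the first part of (7) and summing the positive parts over the cubes gives $\ell^{1-s}\sup_{\mathcal G'}|A^\circ|\le2^d+O_p(\ell^3)$. By A6 3), uniformly on $\mathcal G'$,
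$$\theta:=M_2^{-1}M_1=O_p(\ell),\qquad M_0-\theta^TM_1=f_{\mathbf X}+o_p(1).$$

*Step 3: the two regressions.* For responses $V_t$ and a target function $g$, put
$$(T_0,T_1)=\frac1{nb^d}\sum_tK(\mathbf U_t)(1,\mathbf U_t)\{V_t-g(\mathbf x)-b\nabla g(\mathbf x)^T\mathbf U_t\}.$$
The local linear fit minus $g(\mathbf x)$ equals $(T_0-\theta^TT_1)/(M_0-\theta^TM_1)$. It is therefore bounded by $O_p(1)(|T_0|+\ell|T_1|)$. Here and below, the factor $O_p(1)$ does not depend on $\mathbf x$ or $Q$.

Take $V_t=Y_t$ and $g=m$. Then $T_0$ and $T_1$ are combinations of kernel sums with bounded coefficients, and $|ET_0|+\ell|ET_1|\le Cr$ by (8). By (7), there are variables $z_Q\ge0$ with
$$\sup_{Q\cap\mathcal G'}|\hat m-m|\le O_p(1)z_Q,\qquad Ez_Q^2\le Cr^2 .$$
In particular $\sup_{\mathcal G'}|\hat m-m|=o_p(1)$, since $E\sum_Qz_Q^2\le CJr^2$.

For $\hat h$ and $\mathbf x\in\mathcal G$, take $g=h1_{\mathcal G'}$. W.p.a.1 the responses are
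$$g(\mathbf X_t)+g(\mathbf X_t)(\varepsilon_t^2-1)+O\big((1+|\varepsilon_t|)\,|\hat m-m|(\mathbf X_t)\,1_{\mathcal G'}(\mathbf X_t)\big).$$
The first two terms are handled as before. Since $|K(\mathbf v)|(1+|\mathbf v|)\le C\Omega(\mathbf v)^2$, the third contributes on $Q$ at most
$$O_p(1)\max_{Q'}L_{Q'}\sum_{\mathbf i\in\mathbb Z^d}\Omega(\mathbf i)^2z_{Q+\ell\mathbf i},$$
where $z$ is zero for cubes that miss $\mathcal G'$. The weights are summable, so the last sum has second moment at most $Cr^2$ by Minkowski's inequality.

We conclude that $e_Q\le O_p(1)z_Q'$ with $E(z_Q')^2\le Cr^2$. This gives the pointwise rate. It also gives $\max_Qe_Q^2=O_p(Jr^2)$ and, because $n_Q/n\le\ell^dL_Q$, the bound $n^{-1}\sum_Qn_Qe_Q=O_p(\ell^dJr)=O_p(r)$. ∎

**Lemma 2.** *Proof.* a) For an interval $I$ with $F$-mass $F(I)$, let $n_{Q,I}=\#\{t\le n:\mathbf X_t\in Q,\ \varepsilon_t\in I\}$. Since $1+(e-1)F(I)\le e^{2F(I)}$, successive conditioning gives
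$$E\exp\{n_{Q,I}-2n_QF(I)\}\le1 .$$
So the exponent exceeds $4\log n$ with probability at most $n^{-4}$. Take a union bound over the $J=O(n)$ cubes and the $O(n^2)$ intervals with endpoints $q(j/n)$, $0\le j\le n$. Every interval lies in one of these whose mass is larger by at most $2/n$. Thus, w.p.a.1,
$$n_{Q,I}\le2n_QF(I)+5\log n\qquad\text{for all }Q\text{ and all intervals }I.\tag{9}$$
In particular, $I$ may depend on the data.

By Lemma 1, w.p.a.1, $|\hat\varepsilon_t-\varepsilon_t|\le Ce_Q(1+|\varepsilon_t|)$ whenever $\mathbf X_t\in Q\cap\mathcal G$, and $\max_Qe_Q$ is small. If $y\ge1/2$ and exactly one of $\hat\varepsilon_t,\varepsilon_t$ exceeds $uy$, it follows that $|\varepsilon_t-uy|\le Ce_Quy$. By FR1 and (4), $f(x)\le Cx^{-1-1/\gamma}$ for large $x$, so this interval has mass at most $Ce_Q(N/n)y^{-1/\gamma}$.

Let $S_{\mathcal G}$ be $S$ with $n_{\mathcal G}$ in place of $n'$. By (9), for all $y\ge1/2$,
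$$|\hat S(y)-S_{\mathcal G}(y)|\le Cy^{-1/\gamma}\,\frac1n\sum_Qn_Qe_Q+\frac{5J\log n}N .$$
W.p.a.1, $\max_t|\varepsilon_t|\le n$, and then both functions vanish for $y>n$. By Lemma 1 and (2),
$$\|\hat S-S_{\mathcal G}\|=O_p(r+N^{-1}J\log^3n)=o_p(N^{-1/2}).$$

Mixing gives $\operatorname{Var}(n_{\mathcal G})=O(n)$. So, w.p.a.1,
$$|S_{\mathcal G}(y)-S(y)|\le N^{-1}\#\{i:|i-n'|\le\sqrt n\log n,\ \varepsilon_i^*>uy\}.$$
The right side decreases in $y$ and has mean at most $Cn^{-1/2}(\log n)y^{-1/\gamma}$, so its norm is $o_p(N^{-1/2})$. Finally, $S=R+\tau$, and (4) expands $\tau$. This proves a).

b) If $\mathcal B(t)$ counts the values in $[0,t]$ among $n'$ IID uniform variables, then $(\mathcal B(t)-n't)/(1-t)$ is a martingale. Doob's inequality gives
$$E\sup_{y_1\le y\le y_2}(R(y)-R(y_2))^2\le C\,\frac{\tau(y_1)-\tau(y_2)}N,\qquad\tfrac12\le y_1<y_2\le\infty .$$
Use this on $[1/2,\infty]$, together with $E|R(y)|\le(\tau(y)/N)^{1/2}$, to obtain $\|R\|=O_p(N^{-1/2})$. Use it on $[1-\epsilon_n,1+\epsilon_n]$ to see that the oscillation of $R$ there is $o_p(N^{-1/2})$. Both claims follow from a), since $\phi_n=O(N^{-1/2})$ and $\kappa(1)=0$. ∎

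**Lemma 3.** *Proof.* a) Put $\eta=h_{3n}/u$, which tends to zero by A6 4). The ratio $\hat y=\tilde q/u$ is the largest root of $\tilde S(y)=1$, where
$$\tilde S(y)=\frac{n_{\mathcal G}}N(1-\tilde F(uy))=\int K_3(v)\hat S(y+\eta v)\,dv .$$
Since $\hat S\le n/N$, the range $|\eta v|>1/4$ contributes $o(n\eta^{m_1+1}/N)=o(N^{-1/2})$. On the remaining range write $\hat S$ as its Pareto part plus $\Delta$. By Taylor's formula and A1 3), the Pareto part contributes $y^{-1/\gamma}+O(\eta^{m_1+1})$. Hence, uniformly in $y\ge3/4$,
$$\tilde S(y)\doteq y^{-1/\gamma}+\int_{|\eta v|\le1/4}K_3(v)\Delta(y+\eta v)\,dv .$$
The integral is uniformly $O_p(N^{-1/2})$. As $\tilde S$ is continuous and vanishes at $+\infty$, the largest root exists w.p.a.1, and $\hat y=1+O_p(N^{-1/2})$.

At $y=\hat y$, split the integral at $|v|=\eta^{-1/2}$. By Lemma 2 b), the inner part is $\doteq R(1)$ and the outer part is $\doteq0$. Thus $1\doteq\hat y^{-1/\gamma}+R(1)$, which proves a).

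b) Let $W_i=\log(\varepsilon_i^*/u)$ when $\varepsilon_i^*>u$. The identity
$$g(W)=g(0)+\int_0^\infty g'(w)1\{W>w\}\,dw,\qquad W>0,\tag{10}$$
shows that $\mathbb G_ng$ is the IID sum $N^{-1}\sum_{i\le n'}g(W_i)1\{\varepsilon_i^*>u\}$ minus its mean. By (4), the conditional law of $W_i$ tends to $\Pi$ and has tail at most $Ce^{-w/\gamma}$. Since $N/n'\to0$, the variance of $\sqrt N\,\mathbb G_ng$ tends to $\Pi g^2$. The third absolute moments of its summands add up to $O(N^{-1/2})$, so Liapounov's theorem applies.

c) Summing (10) over the residual exceedances gives
$$\frac{N_s}N\hat\Pi g=g(0)\hat S(\hat y)+\int_0^\infty g'(w)\hat S(\hat ye^w)\,dw .$$
The Pareto part of $\hat S$ contributes exactly $\hat y^{-1/\gamma}\Pi g=0$, whatever the value of $\hat y$. What remains is
$$g(0)\Delta(\hat y)+\int_{\log\hat y}^\infty g'(w-\log\hat y)\Delta(e^w)\,dw .$$
Because $g''$ is bounded, replacing $\log\hat y$ by 0 in the integral costs $O(|\log\hat y|\,\|\Delta\|)=O_p(N^{-1})$. By Lemma 2 the expression is then $\doteq\mathbb G_ng+\phi_n\Lambda g$, which is $O_p(N^{-1/2})$. Finally, $N_s/N=\hat S(\hat y)\xrightarrow{p}1$. ∎

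**Theorem 1.** *Proof.* We first treat the likelihood. Write $\sigma=\gamma\tilde qv$ and $\theta=k/(k_0v)$. Up to a constant, the log-likelihood of an excess $\tilde q(e^w-1)$ is
$$\mathcal L(v,k;w)=-\log v+(k^{-1}-1)\{w+\log(\theta+(1-\theta)e^{-w})\}.$$
Near $(1,k_0)$ this is $(k^{-1}-1)w$ plus a smooth function of $(v,k,e^{-w})$ on a compact set. Its parameter derivatives up to order three are therefore uniformly $O(1+w)$, and have bounded second derivatives in $w$.

At $(1,k_0)$ the gradient is $\xi$. Under $\Pi$ the excess is exactly GPD, so the expected Hessian is $-\Pi\xi\xi^T$. Direct integration gives
$$\Pi\xi\xi^T=H,\qquad\Pi\zeta^2=4\gamma^4,\qquad H^{-1}\Pi(\xi\zeta)=-\frac{2\gamma^2(1+2\gamma)}{1+\gamma}(1,1)^T.\tag{11}$$
Apply Lemma 3 to each of these derivatives and to $w$, after subtracting their means under $\Pi$. At $(1,k_0)$, the function $\hat\Pi\mathcal L$ has gradient $O_p(N^{-1/2})$ and Hessian $-H+o_p(1)$. Its third derivatives nearby are bounded by $C(1+\hat\Pi w)$, and $\hat\Pi w\xrightarrow{p}\gamma$. So, w.p.a.1, it is strongly concave on a small fixed ball and has a unique interior maximizer there. Taylor's formula gives
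$$(\tilde v-1,\ \tilde k-k_0)^T\doteq H^{-1}\hat\Pi\xi .$$

We next compute the bias. For $c>0$,
$$\int_0^\infty e^{-cw}\kappa(e^w)\,dw=\frac1{c(c-\rho)}.\tag{12}$$
This formula and its derivative in $c$ give $\Lambda\xi=\beta$ and $\Lambda\zeta=D$. Also,
$$\hat\Pi w^2-2(\hat\Pi w)^2=\hat\Pi\zeta-2(\hat\Pi w-\gamma)^2\doteq\hat\Pi\zeta .$$
A consistent estimator multiplying an $O_p(N^{-1/2})$ term may be replaced by its limit. With $\tilde v^{(b)}=\tilde\sigma^{(b)}/(\gamma\tilde q)$, Lemma 3 c) thus yields
$$\hat\phi-\phi_n\doteq\mathbb G_n\zeta/D,\qquad t_n:=(\tilde v^{(b)}-1,\ \tilde k^{(b)}-k_0)^T\doteq H^{-1}\mathbb G_n(\xi-\beta\zeta/D).\tag{13}$$

For the quantile, let $p_n=n'(1-a)/N\to p$. Then $\hat p=p_n+O_p(n^{-1/2})$ and $\hat{\mathcal Z}\xrightarrow{p}\mathcal Z$. The smooth function
$$\log\frac{\Psi}{\tilde q}=\log\Big[1+\frac{k_0v}k\Big\{\Big(\frac{\hat p}{1+z}\Big)^k-1\Big\}\Big]$$
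equals $k_0\log\hat p$ at $(v,k,z)=(1,k_0,0)$, and its gradient there tends in probability to $(c_1^T,\gamma)$. On the other hand, $q(a)/u$ solves $\tau(y)=p_n$, where $\tau$ is given by (4). Hence
$$\log\frac{\hat q^{(b)}}{\tilde q}\doteq k_0\log p_n+c_1^Tt_n+\lambda_1\hat\phi,\qquad\log\frac{q(a)}u\doteq k_0\log p_n+\lambda_1\phi_n .$$
Subtracting, and using Lemma 3 a) and (13),
$$\log\frac{\hat q^{(b)}}{q(a)}\doteq\mathbb G_n\gamma+c_1^Tt_n+\lambda_1(\hat\phi-\phi_n)\doteq\mathbb G_n(\gamma+\psi_1).$$

For the shortfall, (4), (12) and $\phi(q(a))\sim\mathcal Z^\rho\phi_n$ give
$$\frac{E(\varepsilon_t\mid\varepsilon_t>q(a))}{q(a)}=1+\int_1^\infty\frac{\bar F(q(a)y)}{\bar F(q(a))}dy\doteq\frac1{1+k_0}+\frac{\phi_n\mathcal Z^\rho}{(1+k_0^{-1}+\rho)(1+k_0^{-1})}.$$
Comparing with (1),
$$\log\frac{\hat E}{E(\varepsilon_t\mid\varepsilon_t>q(a))}\doteq\mathbb G_n\gamma+c_2^Tt_n+\lambda_2(\hat\phi-\phi_n)\doteq\mathbb G_n(\gamma+\psi_2).$$

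By Lemma 1, $\hat m(\mathbf x)\doteq m(\mathbf x)$ and $\hat h(\mathbf x)\doteq h(\mathbf x)$. Since $q(a)\to\infty$, the relative errors of the two conditional estimators are also $\doteq\mathbb G_n(\gamma+\psi_j)$. Lemma 3 b) gives normal limits with variances $\Pi(\gamma+\psi_j)^2=\gamma^2+\Pi\psi_j^2$, and (11) gives the explicit formula. ∎

**Lemma 4.** *Proof.* The omitted assumptions were used only in Lemma 1, so it suffices to recover its conclusions. Here $r=\ell^2$. Put $\varpi(x)=(\operatorname{dist}(x,\partial\mathcal G)+\ell)^\nu$ and $\varpi_Q=\sup_Q\varpi$. These weights are comparable on neighboring cubes.

For $x\in\mathcal G$, the density is at most $C\varpi(x)$ on $[x-b,x+b]$. It is at least $\varpi(x)/C$ on one of the intervals $x\pm[b/4,b/2]$. So the eigenvalues of the expected $2\times2$ design matrix are of order $\varpi(x)$.

The variance bounds of Step 1 hold with $r^2\varpi_Q$ in place of $r^2$, by the same proof if $\nu=0$ and by independence if $\nu=3$. Since $\sum_Qr^2/\varpi_Q=O(\ell)$, the inverse design matrix is uniformly $O_p(1)/\varpi(x)$, and $\max_QL_Q/\varpi_Q=O_p(1)$.

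On each window, $m$ and $h$ differ from their tangent lines by $O(r)$. The decompositions in Step 3, which now involve boundedly many neighboring cubes, give $e_Q\le O_p(1)z_Q\varpi_Q^{-1/2}$ with $Ez_Q^2\le Cr^2$. Therefore $\max_Qe_Q^2=O_p(\ell)$ and $n^{-1}\sum_Qn_Qe_Q\le O_p(\ell)\sum_Qz_Q=O_p(r)$. At a fixed interior point, $\varpi$ is bounded away from zero, which gives the pointwise rate. ∎

**Theorem 2.** *Proof.* Take $d=1$, $s=2$, $m=0$, $h=1$ and $\delta$ small. Let $\mathcal K$ be the biweight kernel, and let $K_3$ be a smooth, symmetric, compactly supported fourth order kernel. Let $F$ have mean 0, variance 1, a smooth positive density, a Gaussian left tail, and $\bar F(x)\propto x^{-5}(1-x^{-10})$ for large $x$. Then $\gamma=1/5$, $\rho=-10$ and $\sqrt N\phi(q(a_N))\asymp\sqrt N(N/n)^2\to0$. Set $n(1-a)/N=3^{-5}$.

The covariates are IID and independent of the innovations. Both covariate densities below have two bounded continuous derivatives and are bounded away from zero on a compact interval about $\mathbf x$. Thus the assumptions of MYT hold.

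a) Let the covariate density be $f_0(x)\propto(1-x^2)_+^3$, and let $\mathbf x=0$. Lemma 4 applies with $\mathcal G=[-1,1]$, so nothing is discarded and Theorem 1 holds with $\mathcal Z=3$. Here $H^{-1}\beta=(1/8,\,9/200)^T$ and $D=-4/1125$, which give $\chi_1\approx17.4$ and $\chi_2\approx43.9$. The true variances are about $2.29$ and $3.53$. By (3), the stated ones are about $14.3$ and $80.5$.

b) Let the covariate density be $\sum_{j\ge1}2^{-j}f_j$, where $f_j$ is $f_0$ rescaled to an interval $I_j$ of length at least 1. The intervals are separated by unit gaps, and $\mathbf x$ is the midpoint of $I_1$. If an observation is alone in its kernel windows, every least squares solution fits it exactly. Then $\hat h(\mathbf X_t)=0$, and its residual is zero by definition.

Suppose that $I_1,\dots,I_j$ have been chosen. Let $T_{j,n}$ be the ratio of the CVaR estimator to its target, computed after setting to zero all residuals from later intervals. For bandwidths below 1, its law does not depend on those intervals.

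W.p.a.1 the zero residuals affect neither the threshold nor the exceedances. So this is our estimator for $\mathcal G=I_1\cup\dots\cup I_j$, except that $\hat p$ is computed with $n$ instead of $n_{\mathcal G}$. By Lemma 4 and the proof of Theorem 1,
$$T_{j,n}\xrightarrow{p}(1-2^{-j})^\gamma<1 .$$
Choose $n_j>n_{j-1}$ such that $P(\sqrt N|T_{j,n}-1|>j)>3/4$ at $n=n_j$. Then require all later intervals to be so long that, with probability above $3/4$, no two of the $n_j$ observations fall in them within distance 1 of each other. On that event, $T_{j,n_j}$ is the actual ratio for the estimator of MYT.

Proceeding inductively gives a single model in which, for every $j$, the absolute normalized error at sample size $n_j$ exceeds $j$ with probability above $1/2$. ∎
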